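# Cancelling Client Drift with the Memory of a Local Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD is biased even when all clients hold identical data, and averaging over more clients does not remove the bias. Existing analyses of local methods with scaling treat the preconditioner as a further source of error. We ask whether it can cancel the bias instead.

We show that it can. Let each client scale its gradients by an exponential moving average of its own Hessian estimates. For step size $\gamma$ and $H$ local steps, there is exactly one momentum parameter $\beta_*(\gamma,H)$ at which the leading bias coefficient vanishes, and it does not depend on the objective. On sufficiently smooth strongly convex problems with $M$ clients, the mean squared error is then $\mathcal O(e^{-c\gamma T}+\gamma/M+\gamma^4)$, uniformly in $H$. A single round of plain averaging therefore gives linear speedup for nearly $T^3$ clients.

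We also prove lower bounds for two restricted kinds of scaling. If the matrix is shared and frozen between communications, or if it is diagonal, then with $R$ rounds linear speedup stops at order $TR^2$ clients in the worst case.

## 1 Introduction

**Local steps and their bias.** In Local SGD [2, 3], each of $M$ clients takes $H$ stochastic gradient steps and the results are averaged. Averaging divides the variance by $M$. It does not touch the *iterate bias* [5], which arises because every client evaluates a nonlinear gradient along its own noisy trajectory. On identical data, this bias is the price of communicating rarely.

**Scaling in local methods.** Chezhegov et al. [1] add to Local SGD a diagonal matrix $\alpha I\preceq D\preceq\Gamma I$, updated by exponential smoothing with a parameter $\beta$, as in Adam or OASIS [12]. Their theory covers *global* scaling, in which all clients use one matrix that stays fixed during a round. Their experiments also include *local* scaling, in which each client updates its own matrix at every step. For OASIS, whose matrix estimates the Hessian, the local version performs no better than the global one, although its curvature information is more recent.

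**The role of memory.** A short calculation shows why recent curvature need not help. Let $f'(x)=x+\frac a2x^2+\dots$ near the minimizer $0$. Then
$$\frac{f'(x)}{f''(0)}=x+\frac a2x^2+\dots,\qquad \frac{f'(x)}{f''(x)}=x-\frac a2x^2+\dots$$
Under noise, the quadratic term produces the bias. A frozen Hessian and a current Hessian thus give biases of equal size and opposite sign. A moving average lies between the two, which suggests two questions:

- *Can $\beta$ be chosen, without knowing the objective, so that scaling cancels the bias of local steps?*
- *Can a global or a diagonal preconditioner do the same?*

## 2 Contributions and related works

Throughout, $T$ is the number of steps per client and $R=T/H$ is the number of rounds.

- **A critical memory.** We compute the leading bias under local Hessian scaling. It is a fixed vector times a universal scalar $\Psi(\beta)$, which has exactly one zero (Lemma 1 and Theorem 1). Earlier work regards differences between the clients' matrices as harmful. They cause inconsistency on heterogeneous data [11], and the analysis of Local Adam in [10] suppresses them by taking $1-\beta=\tilde{\mathcal O}(H^{-3/2}R^{-1/2})$.

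- **A bound that does not contain $H$.** At the critical memory the error is $\tilde{\mathcal O}(1/(MT)+1/T^4)$ for every $R$ (Corollary 1). The corresponding second term is $1/(TR)$ in [1, 4]. With a bounded third derivative it is $1/(T^2R^2)$ for Local SGD and $1/(T^2R^6)$ for the accelerated method FedAc [6]. Under our stronger oracle and smoothness assumptions, we improve on the former for $R\ll T$ and on the latter for $R\ll T^{1/3}$.

- **Efficient one-shot averaging.** With tail averaging, one round attains the Polyak–Juditsky constant [20] for $M=o(T^3/\ln^8T)$ (Corollary 2). Averaging exact local empirical minimizers does so in general only for $M=o(T)$ [13, 14]. The bound for the subsampling correction in [13] reaches $M=o(T^2)$.

- **Lower bounds.** No global scaling and no diagonal scaling improves the order of the bias in the worst case, even if the rule that selects the matrices knows the objective (Theorem 2).

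- **Sources of the ideas.** Expansions of the bias of unscaled methods appear in [5, 7, 8, 9]. The usual remedy is Richardson–Romberg extrapolation [7, 8], which combines several runs with weights of both signs. Other remedies linearize the gradient around a support point [15] or modify the estimating equation [17]. We use one run, unmodified gradients and a plain average. Averaging Hessians along the trajectory is standard in stochastic Newton methods [18]. For linear two-timescale schemes with Markovian noise, the leading bias is known to be linear in the two step sizes [19]. The cancellation has a deterministic relative: averaging two derivatives raises the order of Newton's method [16]. We have not seen it used to choose $\beta$.

## 3 Preliminaries, assumptions and notation

We minimize $f(x)=\mathbb E f(x,z)$ over $\mathbb R^d$. All clients sample from the same distribution. Each client can compute stochastic gradients and stochastic curvature estimates $B(x,z')$, which we call *probes*.

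**Assumption 1.** The matrices $B(x,z')$ are symmetric, and for some $0<\alpha\le\Gamma$,
$$\alpha I\preceq B(x,z')\preceq\Gamma I,\qquad \mathbb E B(x,z')=\nabla^2f(x).$$
The map $B(\cdot,z')$ is $C^3$, and its derivatives of orders $1,2,3$ are bounded by $Q$.

In particular, $f$ is $\alpha$-strongly convex and $\Gamma$-smooth. Its minimizer is $x_*$.

**Assumption 2.** The noise $\xi(x,z)=\nabla f(x,z)-\nabla f(x)$ has mean zero, and $\mathbb E\|\xi(x_*,z)\|^8\le\sigma^8$. The map $\xi(\cdot,z)$ is $C^2$, and its derivatives of orders $1,2$ are bounded by $Q$.

For example, $\ell_2$-regularized logistic regression with bounded features satisfies both assumptions with $B(x,z')=\nabla^2f(x,z')$. If $f$ is a sum of functions of single coordinates, the diagonal Hutchinson probe of OASIS is also unbiased for $\nabla^2 f$. The two-sided bound on $B$ is then the one imposed in [1, Assumption 4].

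We write
$$A=\nabla^2f(x_*),\qquad \Sigma=\mathbb E\,\xi(x_*,z)\xi(x_*,z)^\top,\qquad \theta=\tfrac12A^{-1}\nabla^3f(x_*)[A^{-1}\Sigma A^{-1}],$$
where $(\nabla^3f[S])_i=\sum_{j,k}\partial_{ijk}f\,S_{jk}$. We always take $H\ge2$ and $0<\gamma\le\frac12$, and set
$$q=1-\gamma,\qquad h=\min\{H,1/\gamma\},\qquad V=\gamma^2h.$$
Thus $V$ is the order of the variance that one client accumulates in a round. Finally, $\|X\|_k=(\mathbb E\|X\|^k)^{1/k}$.

The positive constants $C,c,\gamma_0$ depend only on $d,\alpha,\Gamma,Q,\sigma$ and $\|x_0-x_*\|$. They never depend on $\gamma,\beta,H,M$ or $T$.

## 4 Preconditioning meets iterate bias

### 4.1 The method

We use the linear update rule of [1] in its local form. The matrices are never communicated.

> **Algorithm 1: Local SGD with local Hessian scaling**
>
> **Require:** $\gamma$, $\beta\in[0,1)$, $H$, a common point $x_0^m=x_0$, and a common symmetric matrix $D^m_{-1}=D_{-1}$ with $\alpha I\preceq D_{-1}\preceq\Gamma I$.
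>
> For $t=0,1,\dots$ and $m=1,\dots,M$ in parallel:
>
> 1. Draw fresh independent samples $z_t^m$ and $z_t'^m$.
> 2. Set $D_t^m=\beta D_{t-1}^m+(1-\beta)B(x_t^m,z_t'^m)$.
> 3. Set $y_{t+1}^m=x_t^m-\gamma(D_t^m)^{-1}\nabla f(x_t^m,z_t^m)$.
> 4. Set $x_{t+1}^m=\frac1M\sum_jy_{t+1}^j$ if $H$ divides $t+1$, and $x_{t+1}^m=y_{t+1}^m$ otherwise.

Let $\hat x_t=\frac1M\sum_mx_t^m$.

### 4.2 The critical memory

For $k\ge0$ define
$$v_k=\gamma^2\sum_{i=0}^{k-1}q^{2i},\qquad c_k=(1-\beta)\sum_{j=0}^k(\beta q)^{k-j}v_j .$$
Consider the linearized method $k$ steps after a synchronization. Up to the factor $A^{-1}\Sigma A^{-1}$, the variance of the iterate is $v_k$, and its covariance with its own moving average is $c_k$. Set
$$\Psi(\beta)=\frac{\gamma}{1-q^H}\sum_{k=0}^{H-1}q^{H-1-k}(v_k-2c_k).\tag{1}$$

**Lemma 1.** *The polynomial $\Psi$ is strictly increasing on $[0,1]$, and $V/6\le\Psi(1)=-\Psi(0)\le V$. For $\beta<1$,*
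$$1-2(1-\beta)h\le\frac{\Psi(\beta)}{\Psi(1)}\le\frac{24}{(1-\beta)h}-1.\tag{2}$$
*Hence $\Psi$ has a unique zero $\beta_*=\beta_*(\gamma,H)$ in $[0,1]$, and $\frac1{2h}\le1-\beta_*\le\frac{24}h$. Moreover:*

1. *If $\gamma H\ge2\ln(1/\gamma)$, then $0\le\Psi\big(\frac1{1+\gamma}\big)\le4\gamma^2$.*
2. *If $H\to\infty$ and $\gamma H\to0$, then $(1-\beta_*)H$ tends to the positive root $s\approx2.557$ of $(s-2)^2=4e^{-s}$.*

### 4.3 Convergence analysis

#### 4.3.1 Local scaling

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma\le\gamma_0$. For all $\beta\in[0,1)$, $M\ge1$, $H\ge2$ and all multiples $T$ of $H$, Algorithm 1 satisfies*
$$\big\|\hat x_T-x_*+\Psi(\beta)\theta\big\|_2\le C\Big(e^{-c\nu T}+\sqrt{\frac\gamma M}+\gamma^2+(1-\beta)V+|\Psi(\beta)|\sqrt{\gamma+1-\beta}\Big),$$
*where $\nu=\min\{\gamma,1-\beta\}$.*

Both choices of $\beta$ in the next statement have $\nu\ge\gamma/2$, $(1-\beta)V\le24\gamma^2$ and $|\Psi(\beta)|\le4\gamma^2$, by Lemma 1. This gives our main bound.

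**Corollary 1.** *In Theorem 1, let $\beta=\beta_*(\gamma,H)$. Alternatively, let $\beta=1/(1+\gamma)$ and $\gamma H\ge2\ln(1/\gamma)$. Then*
$$\mathbb E\|\hat x_T-x_*\|^2\le C\Big(e^{-c\gamma T}+\frac\gamma M+\gamma^4\Big).$$
*In particular, for large $T$, the choices $\gamma=4\ln T/(cT)$ and $\beta=\beta_*$ give*
$$\mathbb E\|\hat x_T-x_*\|^2=\tilde{\mathcal O}\Big(\frac1{MT}+\frac1{T^4}\Big)$$
*for any number of rounds.*

With one round, tail averaging also recovers the sharp constant in the variance term.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Take $H=T$, $\gamma=\ln^2T/T$, $\beta=1/(1+\gamma)$ and $T_0=\lceil T/\sqrt{\ln T}\rceil$. Let $\bar x$ be the average of $x_t^m$ over all $m$ and $T_0\le t<T$. As $T\to\infty$, uniformly in $M$,*
$$\mathbb E\|\bar x-x_*\|^2=\frac{\operatorname{tr}(A^{-1}\Sigma A^{-1})+o(1)}{MT}+\mathcal O\Big(\frac{\ln^8T}{T^4}\Big).$$

The exponent of $\gamma^4$ in Corollary 1 cannot be raised.

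**Proposition 1.** *There is a one-dimensional problem satisfying Assumptions 1 and 2 with the following property. For all small $\gamma$ and $\beta=1/(1+\gamma)$, we have $|\mathbb E\hat x_T-x_*|\ge c\gamma^2$ for all sufficiently large $H=T$ and all $M$.*

#### 4.3.2 Global and diagonal scaling

Replace step 2 of Algorithm 1 by an arbitrary rule that selects symmetric matrices $\alpha I\preceq D_t^m\preceq\Gamma I$ before the samples $z_t^1,\dots,z_t^M$ are drawn. The rule may be randomized, and it may use $f$ and the past of all clients. We call it *diagonal* if all its matrices are diagonal. We call it *global* if it selects one matrix at the start of each round, which all clients use throughout that round. The scaling analyzed in [1] has both properties.

**Theorem 2.** *There are two problems with fixed initial points, of dimensions $2$ and $1$, that satisfy Assumptions 1 and 2 with $B=\nabla^2f$ and $\frac12I\preceq\nabla^2f\preceq\frac32I$, and for which the following holds. Fix any bounds $0<\alpha\le\Gamma$ for the rule. Let $\gamma\le\min\{\alpha,1\}/4$, $H\ge2$ and $T=RH$, and put $S=\max\{(1-\gamma/\alpha)^T,cV\}$.*

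1. *On the first problem, every diagonal rule has $\|\hat x_T-x_*\|_2\ge S$.*
2. *On the second problem, every global rule has $\|\hat x_T-x_*\|_2\ge S-C\sqrt{\gamma/M}$.*

*In both cases, if $M\ge CTR^2$, then $\mathbb E\|\hat x_T-x_*\|^2\ge c/(TR)^2$ for every such $\gamma$.*

## 5 Discussion

### 5.1 Interpretation of the results

Table 1 lists the part of the error that does not decrease with $M$.

| Method | Drift term | Linear speedup up to |
|---|---|---|
| Global scaling, upper bound [1] | $1/(TR)$ | $M\approx R$ |
| Local SGD, bounded third derivative [6] | $1/(T^2R^2)$ | $M\approx TR^2$ |
| FedAc, bounded third derivative [6] | $1/(T^2R^6)$ | $M\approx TR^6$ |
| Any global or diagonal rule, **lower** bound (Theorem 2) | $1/(T^2R^2)$ | $M\approx TR^2$ |
| Critical memory (Corollary 1) | $1/T^4$ | $M\approx T^3$ |

*Table 1. Problem constants and logarithms are omitted.*

- **Choosing the memory.** The value $\beta_*$ is found by bisection in (1). By Lemma 1, one can take $1-\beta\approx\gamma$ when rounds are long, and $1-\beta\approx2.56/H$ when $1\ll H\ll1/\gamma$. One value works in all directions because Hessian scaling makes them all relax at the same rate $\gamma$.

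- **Missing the critical value.** Suppose that $\gamma$ and $1-\beta$ are small and that $M$ and $T$ are large. By (2) and Theorem 1, the bias is close to $-\Psi(1)\theta$ when $1-\beta\ll1/h$, and close to $+\Psi(1)\theta$ when $1-\beta\gg1/h$, up to $\mathcal O(\gamma^2)$. A memory that is too short does as much harm as one that is too long.

- **Extrapolation.** The standard combination of runs with steps $\gamma$ and $2\gamma$ removes a bias that is linear in $\gamma$. At fixed $H\ll1/\gamma$, the bias considered here has order $\gamma^2H$, so that combination leaves it. Corollary 1 covers all $H$ at once. We do not claim that other signed combinations of runs cannot reach the same order.

- **Costs.** We need more smoothness than [6] and one independent probe per step. For non-separable problems, each step also solves a $d\times d$ system. Theorem 2 shows that a diagonal matrix cannot replace it. We have not tracked the dependence of the constants on the problem. The gain matters when rounds are scarce, since minibatch SGD has no drift and suffices once $R$ exceeds the condition number by a logarithmic factor.

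### 5.2 Relation to the results of [1]

For the linear rule, [1, Corollary 1] requires $1-\beta\le\gamma\mu\alpha/(4\Gamma^2)$, where $\mu$ is the strong convexity constant. In our setting this implies $1-\beta\le\gamma/4$, whereas $1-\beta_*\ge\gamma/2$. The critical memory therefore lies outside the range of that slowly varying metric argument.

The experiments in [1] use $\beta=0.999$ and $H=18$. For these values, (2) gives $\Psi(\beta)\ge0.96\,\Psi(1)$, so almost no cancellation occurs. This agrees with the absence of a gain from local OASIS. It is not an explanation of those experiments, which are non-convex and heterogeneous.

## 6 Conclusion

The momentum of a local Hessian preconditioner controls the sign of the iterate bias. At one problem-independent value the leading bias vanishes, and the number of local steps drops out of the error bound. Global and diagonal rules cannot achieve this in general. Our lower bounds require the matrix to be chosen before the current gradient is sampled. Rules that use this gradient, such as Adam, remain to be studied, as does the case of heterogeneous data.

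## References

[1] S. Chezhegov, S. Skorik, N. Khachaturov, D. Shalagin, A. Avetisyan, M. Takáč, Y. Kholodov, A. Beznosikov. Local methods with adaptivity via scaling. arXiv:2406.00846 (2024).

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS (2017).

[3] S. U. Stich. Local SGD converges fast and communicates little. ICLR (2019).

[4] A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. AISTATS (2020).

[5] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS (2022).

[6] H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS (2020).

[7] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. AISTATS (2025).

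[8] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Annals of Statistics 48 (2020).

[9] Y.-P. Tang, G.-J. Peng. Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning. arXiv:2608.26765 (2026).

[10] Z. Cheng, M. Glasgow. Convergence of distributed adaptive optimization with local updates. ICLR (2025).

[11] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: convergence and consistency. arXiv:2106.02305 (2021).

[12] M. Jahani, S. Rusakov, Z. Shi, P. Richtárik, M. W. Mahoney, M. Takáč. Doubly adaptive scaled algorithm for machine learning using second-order information. arXiv:2109.05198 (2021).

[13] Y. Zhang, J. C. Duchi, M. J. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR 14 (2013).

[14] J. D. Rosenblatt, B. Nadler. On the optimality of averaging in distributed statistical learning. Information and Inference 5 (2016).

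[15] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS (2013).

[16] S. Weerakoon, T. G. I. Fernando. A variant of Newton's method with accelerated third-order convergence. Applied Mathematics Letters 13 (2000).

[17] D. Firth. Bias reduction of maximum likelihood estimates. Biometrika 80 (1993).

[18] B. Bercu, A. Godichon-Baggioni, B. Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. SIAM Journal on Control and Optimization 58 (2020).

[19] J. Kwon, L. Dotson, Y. Chen, Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. AISTATS (2025).

[20] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization 30 (1992).

## Appendix A. Basic facts and auxiliary lemmas

Algorithm 1 is invariant under the change of variables $x\mapsto A^{1/2}(x-x_*)$, $D\mapsto A^{-1/2}DA^{-1/2}$. In Appendices A and C we therefore assume, after adjusting the constants, that
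$$x_*=0,\qquad A=I,\qquad \alpha\le1\le\Gamma,\qquad\gamma\le\alpha.$$
Put $\mathcal T=\nabla^3f(0)$, so that $\theta=\frac12\mathcal T[\Sigma]$. We abbreviate
$$b=1-\beta,\qquad w_j=b\beta^j,\qquad \eta=\gamma h,\qquad \lambda=1-\gamma/\Gamma\ge q.$$
Then $V=\gamma\eta$, $\gamma\le\eta\le1$, and
$$\sum_jw_j=1,\qquad\sum_jw_j^2\le b,\qquad\gamma\sum_{k<H}\lambda^{k/2}\le C\eta,\qquad1-\lambda^H\ge c\eta.\tag{3}$$
For symmetric $D,D'$ with spectrum in $[\alpha,\Gamma]$,
$$\|I-\gamma D^{-1}\|\le\lambda,\qquad\|D^{-1}-D'^{-1}\|\le\alpha^{-2}\|D-D'\|.\tag{4}$$
For a sequence $x=(x_s)$ let
$$N_t^k(x)=\|x_t\|^k+\sum_{s=0}^tw_{t-s}\|x_s\|^k.$$
Hölder's inequality gives $N_t^j(x)N_t^k(x)\le2N_t^{j+k}(x)$.

We omit the client index where possible and write $P_t=D_t^{-1}$, $\xi_t=\xi(\cdot,z_t)$ and $B_t=B(\cdot,z_t')$. Let $\mathcal G$ be generated by all probe samples, at all times and of all clients. Let $\mathcal F_t$ be generated by $\mathcal G$ and the gradient samples before time $t$. Then $x_t$ and $P_t$ are $\mathcal F_t$-measurable, and $z_t$ is independent of $\mathcal F_t$. Expectation given $\mathcal G$ is denoted by $\mathbb E_{\mathcal G}$.

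**Lemma 2.** *Run steps 3 and 4 of Algorithm 1 with any $\mathcal F_t$-measurable symmetric matrices $\alpha I\preceq D_t^m\preceq\Gamma I$. For $\gamma\le\gamma_0$,*
$$\frac1M\sum_m\mathbb E_{\mathcal G}\|x_t^m\|^8\le C\big(e^{-c\gamma t}\|x_0\|^8+\gamma^4\big).$$
*The same bound holds if averaging is replaced by resetting to $0$.*

*Proof.* Let $F=f-f(0)$ and $F_t=F(x_t)$. The quantities $F(x)$, $\|x\|^2$ and $\|\nabla f(x)\|^2$ are comparable, and $\|\xi_t(x)\|\le\|\xi_t(0)\|+Q\|x\|$. For small $\gamma$, smoothness gives
$$0\le F(y_{t+1})\le(1-c\gamma)F_t+Z,\qquad Z=-\gamma\langle\nabla f(x_t),P_t\xi_t(x_t)\rangle+C\gamma^2\|\xi_t(0)\|^2.$$
Conditionally on $\mathcal F_t$,
$$\mathbb EZ\le C\gamma^2,\quad\mathbb EZ^2\le C(\gamma^2F_t+\gamma^2F_t^2+\gamma^4),\quad\mathbb EZ^4\le C(\gamma^4F_t^2+\gamma^4F_t^4+\gamma^8).$$
Apply $(a+Z)^4\le a^4+4a^3Z+C(a^2Z^2+Z^4)$ and then Young's inequality:
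$$\mathbb E[F(y_{t+1})^4\mid\mathcal F_t]\le(1-c\gamma+C\gamma^2)F_t^4+C(\gamma^2F_t^3+\gamma^4F_t^2+\gamma^8)\le(1-c'\gamma)F_t^4+C\gamma^5.$$
The function $F^4$ is convex and minimal at $0$. So neither averaging nor resetting increases its mean over the clients. Iterating proves the lemma. ∎

## Appendix B. Proof of Lemma 1

The weights $\gamma q^{H-1-k}/(1-q^H)$ in (1) sum to one. Let $\mathbb P(J=j)=w_j$, and put $v_i=0$ for $i<0$. Then $c_k=\mathbb E[q^Jv_{k-J}]$.

The map $j\mapsto q^jv_{k-j}$ is nonincreasing, so $c_k$ is nonincreasing in $\beta$. It equals $v_k$ at $\beta=0$ and $0$ at $\beta=1$. Also $c_1=b\gamma^2$ is strictly decreasing. Hence $\Psi$ is strictly increasing and $\Psi(0)=-\Psi(1)$.

Since $v_k=\gamma(1-q^{2k})/(2-\gamma)$, summation gives
$$\Psi(1)=\frac{\gamma(1-q^{H-1})}{2-\gamma}.$$
We have $\eta/3\le1-e^{-\gamma H/2}\le1-q^{H-1}\le\eta$, so $V/6\le\Psi(1)\le V$.

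For $k<H$ we have $c_k\le bv_k\sum_{j\le k}q^j\le bhv_k$. This is the left inequality in (2). Next, $v_k\le\gamma$ and $v_k-v_{k-1}\le\gamma^2$, so
$$v_k-c_k\le\mathbb E\big[(1-q^J)v_k+(v_k-v_{k-J})\big]\le2\gamma^2\,\mathbb EJ\le2\gamma^2/b.$$
Thus $\Psi(\beta)\le4\gamma^2/b-\Psi(1)$, which gives the right inequality in (2).

*Item 1.* For $\beta=1/(1+\gamma)$ we have $1-2b=\beta q$. Since $c_k=\beta qc_{k-1}+bv_k$, the numbers $d_k=v_k-2c_k$ satisfy
$$d_0=0,\qquad d_k=\beta q\,(d_{k-1}+\gamma^2q^{2k-2}).$$
Hence $0\le d_k\le\gamma q^k$. If $\gamma H\ge2\ln(1/\gamma)$, then
$$0\le\Psi\le\frac{\gamma^2Hq^{H-1}}{1-q^H}\le4\gamma\,(\gamma H)e^{-\gamma H}\le4\gamma e^{-\gamma H/2}\le4\gamma^2.$$

*Item 2.* Let $b=s/H$ with $s>0$ fixed. Then $q^k\to1$ uniformly in $k\le 2H$, and the sums in (1) become Riemann sums:
$$\frac{\Psi}{\gamma^2H}\to\int_0^1\Big(\frac{2(1-e^{-su})}s-u\Big)du=\frac{4e^{-s}-(s-2)^2}{2s^2}.$$
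The limit has a single positive zero and changes sign there. Monotonicity of $\Psi$ gives the claim. ∎

## Appendix C. Proofs for local scaling

We first study an *ideal client*, which is reset to $x_*$ at every synchronization. We then compare the real clients with ideal ones.

### C.1 The ideal client

The ideal client $(\tilde x_t,\tilde y_t,\tilde D_t)$ follows steps 1–3 with the same samples as the real client. It starts from $\tilde D_{-1}=I$, and $\tilde x_t=0$ whenever $H$ divides $t$. Ideal clients are independent and identically distributed.

Let $D^\circ_{-1}=I$ and $D_t^\circ=\beta D^\circ_{t-1}+bB_t(0)$. Write $\tilde P_t$ and $P_t^\circ$ for the inverses of $\tilde D_t$ and $D_t^\circ$. Define
$$\Phi_{t,j}=(I-\gamma P^\circ_{t-1})\cdots(I-\gamma P_j^\circ),\qquad\Phi_{j,j}=I.$$
The matrices $P_t^\circ$ and $\Phi_{t,j}$ are $\mathcal G$-measurable. By (4), $\|\Phi_{t,j}\|\le\lambda^{t-j}$ and $\|\tilde P_t-P_t^\circ\|\le CN_t^1(\tilde x)$.

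Let $\tau(t)=H\lfloor t/H\rfloor$. Unrolling the recursion gives $\tilde x_t=u_t+e_t$, where
$$u_t=-\gamma\sum_{j=\tau(t)}^{t-1}\Phi_{t,j+1}P_j^\circ\xi_j(0),\qquad e_t=-\gamma\sum_{j=\tau(t)}^{t-1}\Phi_{t,j+1}(r_j+\zeta_j),\tag{5}$$
$$r_j=\tilde P_j\nabla f(\tilde x_j)-P_j^\circ\tilde x_j,\qquad\zeta_j=\tilde P_j\xi_j(\tilde x_j)-P_j^\circ\xi_j(0).$$
Likewise $\tilde y_{pH}=u^{(p)}+e^{(p)}$. Here $u^{(p)}$ and $e^{(p)}$ are the sums in (5) with $t=pH$ and $(p-1)H\le j<pH$.

Let $\mathcal T_s[v]$ be the derivative of $B_s$ at $0$ in direction $v$, so that $\mathbb E\mathcal T_s=\mathcal T$. For a sequence $x$, put
$$\rho_t(x)=\tfrac12P_t^\circ\,\mathcal T[x_t,x_t]-\sum_{s=0}^tw_{t-s}P_t^\circ\,\mathcal T_s[x_s]\,P_t^\circ x_t.$$

**Lemma 3.** *Almost surely,*
$$\mathbb E_{\mathcal G}\|u^{(p)}\|^2\le C\gamma\eta,\qquad\mathbb E_{\mathcal G}\|e^{(p)}\|^2\le C\gamma^2\eta,\qquad\|\mathbb E_{\mathcal G}r_t-\mathbb E_{\mathcal G}\rho_t(u)\|\le C\gamma^2.$$

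*Proof.* All expectations and $L^k$ norms in this proof are conditional on $\mathcal G$.

*Step 1: sizes.* Lemma 2 with $M=1$ gives $\|\tilde x_t\|_8\le C\sqrt\gamma$. Applied to the objective $\frac12\|x\|^2$ with noise $\xi(0,z)$, it gives $\|u_t\|_8\le C\sqrt\gamma$. We have
$$\|r_j\|\le CN_j^2(\tilde x),\qquad\|\zeta_j\|\le C(1+\|\xi_j(0)\|)N_j^1(\tilde x),$$
so $\|r_j\|_2\le C\gamma$ and $\|\zeta_j\|_2\le C\sqrt\gamma$. Both $\xi_j(0)$ and $\zeta_j$ are martingale differences. Orthogonality and (3) give the bound on $u^{(p)}$, and
$$\|e_t\|_2,\ \|e^{(p)}\|_2\le C\eta\gamma+C\sqrt{\gamma\eta}\sqrt\gamma\le C\gamma\sqrt\eta.\tag{6}$$
In particular, $\|\mathbb E\tilde x_t\|=\|\mathbb Ee_t\|\le C\gamma$.

*Step 2: third moments.* Each $u_t$ is a linear combination of the independent centred vectors $\xi_j(0)$, with coefficients of norm at most $C\gamma\lambda^{t-1-j}$. In a triple product, only terms with three equal indices have nonzero mean. Hence $\|\mathbb E\,u_s\otimes u_{s'}\otimes u_t\|\le C\gamma^3\sum_k\lambda^k\le C\gamma^2$.

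By (6) and Hölder's inequality with exponents $2,4,4$, replacing a factor $u$ by $\tilde x$ changes this mean by at most $C\gamma^2$. Therefore
$$\|\mathbb E\,a_s\otimes a'_{s'}\otimes a''_t\|\le C\gamma^2\quad\text{for all }a,a',a''\in\{u,\tilde x\}\text{ and all }s,s',t.\tag{7}$$

*Step 3: expansion of $r_t$.* For $\epsilon\in[0,1]$ let
$$K(\epsilon)=\Big(\beta^{t+1}I+\sum_{s=0}^tw_{t-s}B_s(\epsilon\tilde x_s)\Big)^{-1}\int_0^1\nabla^2f(v\epsilon\tilde x_t)\,dv.$$
Then $r_t=(K(1)-K(0))\tilde x_t$ and $K'(0)\tilde x_t=\rho_t(\tilde x)$. The inverted matrix has spectrum in $[\alpha,\Gamma]$, so $\|K^{(k)}(\epsilon)\|\le CN_t^k(\tilde x)$ for $k=1,2,3$. Taylor's formula gives
$$r_t=\rho_t(\tilde x)+\mathcal O(N_t^3(\tilde x)),\qquad r_t=\rho_t(\tilde x)+\tfrac12K''(0)\tilde x_t+\mathcal O(N_t^4(\tilde x)).\tag{8}$$
Here $\rho_t(\tilde x)$ is a sum of bilinear forms in the vectors $\tilde x_s$, and $K''(0)\tilde x_t$ is a sum of trilinear forms. In both cases the forms are $\mathcal G$-measurable and their norms sum to at most $C$. From (7) and (8),
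$$\|\mathbb E\,u_s\otimes r_t\|\le C\gamma^2,\qquad\|\mathbb Er_t-\mathbb E\rho_t(\tilde x)\|\le C\gamma^2.\tag{9}$$

*Step 4: second moments.* For $i\ne j$ we have $\mathbb E\,\zeta_j\xi_i(0)^\top=0$. Let $\Xi(x)=\mathbb E\,\xi(x,z)\xi(0,z)^\top$, whose first two derivatives are bounded. Then
$$\mathbb E\,\zeta_j\xi_j(0)^\top=\mathbb E\big[\tilde P_j\Xi(\tilde x_j)-P_j^\circ\Xi(0)\big].$$
The expression in brackets is a sum of $\mathcal G$-measurable linear functions of the $\tilde x_s$, with norms summing to at most $C$, plus $\mathcal O(N_j^2(\tilde x))$. By Step 1 its mean is $\mathcal O(\gamma)$.

The coefficient of $\xi_j(0)$ in $u_s$ is $\mathcal O(\gamma)$, so $\|\mathbb E\,u_s\otimes\zeta_j\|\le C\gamma^2$. Together with (5) and (9), this gives $\|\mathbb E\,u_s\otimes e_t\|\le C\gamma^2$ for all $s,t$. Using (6) for $e_s\otimes e_t$, we obtain
$$\mathbb E\,\tilde x_s\otimes\tilde x_t=\mathbb E\,u_s\otimes u_t+\mathcal O(\gamma^2).$$
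Hence $\mathbb E\rho_t(\tilde x)=\mathbb E\rho_t(u)+\mathcal O(\gamma^2)$, and (9) completes the proof. ∎

We now average over the probes. The matrices $P_t^\circ$ fluctuate by $\mathcal O(\sqrt b)$, but the relative effect on the bias is only $\mathcal O(b)$.

**Lemma 4.** *For every $p\ge1$,*
$$\big\|\mathbb Ee^{(p)}+(1-q^H)\Psi(\beta)\theta\big\|\le C\eta(\gamma^2+bV).$$

*Proof.* For a random tensor $Y$ and a deterministic tensor $y$, write $Y\approx_ay$ if
$$\|Y\|,\|y\|\le Ca,\qquad\|Y-y\|_2\le Ca\sqrt b,\qquad\|\mathbb EY-y\|\le Cab.$$
Under sums, the scales $a$ add. Under a bounded bilinear product, they multiply. The latter follows from
$$YY'-yy'=(Y-y)y'+y(Y'-y')+(Y-y)(Y'-y')$$
and the Cauchy–Schwarz inequality, with no independence required. We apply it only to a bounded number of factors, which are of three kinds.

(a) $P_t^\circ\approx_1I$. The matrix $Z=D_t^\circ-I=\sum_sw_{t-s}(B_s(0)-I)$ is centred, and $\|Z\|_2\le C\sqrt b$ by (3). Moreover $P_t^\circ-I=-Z+ZP_t^\circ Z$.

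(b) $\Phi_{t,j}\approx_{\lambda^{n/2}}q^nI$, where $n=t-j$. We use
$$\Phi_{t,j}-q^nI=-\gamma\sum_{i=j}^{t-1}q^{t-1-i}(P_i^\circ-I)\Phi_{i,j}.$$
By (a), the $L^2$ norm of this sum is at most $C\gamma n\lambda^n\sqrt b$. Now write $\Phi_{i,j}=q^{i-j}I+(\Phi_{i,j}-q^{i-j}I)$ and use that bound for the second part. The mean of the sum is then at most $C(\gamma n+\gamma^2n^2)\lambda^nb$. Finally, $(\gamma n+\gamma^2n^2)\lambda^{n/2}\le C$.

(c) Let $W_{t,j}[v]=\sum_{s=j+1}^tw_{t-s}\mathcal T_s[\Phi_{s,j+1}v]$. Then
$$W_{t,j}\approx_1\Big(\sum_{s=j+1}^tw_{t-s}q^{s-j-1}\Big)\mathcal T.$$
With $\mathcal T$ in place of $\mathcal T_s$, this follows from (b). The matrix $\Phi_{s,j+1}$ depends only on probes before time $s$. So the terms containing $\mathcal T_s-\mathcal T$ are martingale differences. Their sum is bounded, is centred, and has $L^2$ norm at most $C\sqrt b$.

Let $\xi$ be an independent copy of $\xi(0,z)$, and put $\xi^j=P_j^\circ\xi$. By (5),
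$$\mathbb E_{\mathcal G}\rho_t(u)=\gamma^2\sum_{j=\tau(t)}^{t-1}P_t^\circ\,\mathbb E_\xi\Big[\tfrac12\mathcal T[\Phi_{t,j+1}\xi^j,\Phi_{t,j+1}\xi^j]-W_{t,j}[\xi^j]\,P_t^\circ\Phi_{t,j+1}\xi^j\Big].$$
Iterates $u_s$ from earlier rounds do not appear, because given $\mathcal G$ they are independent of the centred vector $u_t$. By (a)–(c), the $j$-th summand is approximated, at scale $\lambda^{(t-j-1)/2}$, by
$$\Big(q^{2(t-j-1)}-2\sum_{s=j+1}^tw_{t-s}q^{t-s}q^{2(s-j-1)}\Big)\theta.$$
Sum over $j$ and set $k=t-\tau(t)$. This gives $\mathbb E_{\mathcal G}\rho_t(u)\approx_V(v_k-2c_k)\theta$. By (b) and (1),
$$\gamma\sum_{t=(p-1)H}^{pH-1}\Phi_{pH,t+1}\mathbb E_{\mathcal G}\rho_t(u)\ \approx_{\eta V}\ (1-q^H)\Psi(\beta)\theta.$$
By Lemma 3 and $\mathbb E_{\mathcal G}\zeta_t=0$, the left side equals $-\mathbb E_{\mathcal G}e^{(p)}+\mathcal O(\eta\gamma^2)$. Taking expectations proves the lemma. ∎

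### C.2 Proof of Theorem 1

Write $\Psi=\Psi(\beta)$, so that $|\Psi|\le V\le\gamma$. Define
$$\chi_t=-q^{t-\tau(t)}\Psi\theta,\qquad\Delta_t^m=x_t^m-\tilde x_t^m-\chi_t,\qquad a_t=\|\Delta_t^m\|_2.$$
By symmetry, $a_t$ does not depend on $m$. Since $H$ divides $T$, we have $\Delta_T^m=\hat x_T+\Psi\theta$. So it suffices to bound $a_T$.

*Step 1: the recursion.* Put $\delta_t=x_t-\tilde x_t$ and
$$g_t=P_t\nabla f(x_t)-\tilde P_t\nabla f(\tilde x_t)-P_t^\circ\delta_t+(P_t^\circ-I)\chi_t,\qquad n_t=P_t\xi_t(x_t)-\tilde P_t\xi_t(\tilde x_t).$$
Direct substitution gives
$$y_{t+1}-\tilde y_{t+1}-q\chi_t=(I-\gamma P_t^\circ)\Delta_t-\gamma(g_t+n_t).\tag{10}$$
If $H$ does not divide $t+1$, the left side is $\Delta_{t+1}$. If $t+1=pH$, then $\Delta_{t+1}$ is the average of (10) over the clients plus $U_p+E_p$, where
$$U_p=\frac1M\sum_mu^{(p),m},\qquad E_p=\frac1M\sum_me^{(p),m}+(1-q^H)\Psi\theta.$$
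The ideal clients are independent, so Lemmas 3 and 4 give
$$\|U_p\|_2\le C\sqrt{\gamma\eta/M},\qquad\|E_p\|_2\le C\gamma\sqrt{\eta/M}+C\eta(\gamma^2+bV).$$

Stack the clients' vectors and use the norm $(\frac1M\sum_m\|\cdot\|^2)^{1/2}$. Averaging is an orthogonal projection in this norm. The linear part of the recursion over $k$ steps is therefore a $\mathcal G$-measurable operator of norm at most $\lambda^k$.

Unroll the recursion. Given $\mathcal G$, the contributions of the different $n_s$ are orthogonal, and so are those of the different $U_p$. Using $\sum_{pH\le t}\lambda^{t-pH}\le C/\eta$ and $\gamma\le\eta$, we obtain
$$a_t\le C\lambda^t+\gamma\sum_{s<t}\lambda^{t-1-s}\|g_s\|_2+\gamma\Big(\sum_{s<t}\lambda^{2(t-1-s)}\|n_s\|_2^2\Big)^{1/2}+C\Big(\sqrt{\frac\gamma M}+\gamma^2+bV\Big).\tag{11}$$

*Step 2: the forcing terms.* Let $X_t=N_t^1(x)+N_t^1(\tilde x)$ and $\Lambda_t=N_t^1(\Delta)$. Since $\beta e^{b/2}\le1-b/2$,
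$$\sum_{s\le t}w_{t-s}e^{-\kappa\nu s}\le2e^{-\kappa\nu t}\qquad\text{for }0\le\kappa\le\tfrac12.\tag{12}$$
Lemma 2, (12) and $\Lambda_t\le X_t+C\gamma$ give
$$\|X_t\|_8+\|\Lambda_t\|_8\le C(e^{-c\nu t}+\sqrt\gamma).$$

Put $Y_t=\Lambda_t+|\Psi|+\beta^{t+1}$. By (4), $\|\delta_t\|+\|P_t-\tilde P_t\|\le CY_t$. Write
$$g_t=(P_t-\tilde P_t)\nabla f(x_t)+\tilde P_t\big(\nabla f(x_t)-\nabla f(\tilde x_t)-\delta_t\big)+(\tilde P_t-P_t^\circ)\delta_t+(P_t^\circ-I)\chi_t.$$
It follows that
$$\|g_t\|\le CX_tY_t+C|\Psi|\,\|P_t^\circ-I\|,\qquad\|n_t\|\le C(1+\|\xi_t(0)\|+X_t)Y_t.$$

For any $\varepsilon\in(0,1]$ we have $X_t\Lambda_t\le\varepsilon\Lambda_t+\varepsilon^{-2}X_t^3\Lambda_t$. Hölder's inequality gives $\|X_t^3\Lambda_t\|_2\le C(e^{-c\nu t}+\gamma^2)$. Also $\xi_t(0)$ is independent of $Y_t$, and $\|P_t^\circ-I\|_2\le C\sqrt b$. Therefore
$$\begin{aligned}\|g_t\|_2&\le C\varepsilon\|\Lambda_t\|_2+C\varepsilon^{-2}\big(e^{-c\nu t}+\gamma^2+|\Psi|\sqrt{\gamma+b}\big),\\ \|n_t\|_2&\le C\|\Lambda_t\|_2+C\big(e^{-c\nu t}+\gamma^2+|\Psi|\big).\end{aligned}\tag{13}$$

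*Step 3: closing the recursion.* Let $\kappa=\min\{c,1/(2\Gamma)\}$ with $c$ from (13), and set
$$\omega_t=e^{-\kappa\nu t}+\sqrt{\gamma/M}+\gamma^2+bV+|\Psi|\sqrt{\gamma+b},\qquad K_T=\max_{t\le T}\frac{a_t}{\omega_t}<\infty.$$
By (12), $\|\Lambda_t\|_2\le3K_T\omega_t$ for $t\le T$. By the choice of $\kappa$,
$$\gamma\sum_{s<t}\lambda^{t-1-s}\omega_s\le C\omega_t,\qquad\gamma^2\sum_{s<t}\lambda^{2(t-1-s)}\omega_s^2\le C\gamma\omega_t^2.$$
Insert (13) into (11). The term $|\Psi|$ in $\|n_s\|_2$ contributes $C\sqrt\gamma|\Psi|\le C\omega_t$. We get
$$K_T\le C(\varepsilon+\sqrt\gamma)K_T+C\varepsilon^{-2}.$$
Choose $\varepsilon$ and $\gamma_0$ so that $C(\varepsilon+\sqrt{\gamma_0})\le\frac12$. Then $K_T\le C$, which is the theorem. ∎

### C.3 Proof of Corollary 2

The clients are independent before time $T$. It is enough to find the bias and the covariance of one tail average $\bar x^m$. For $t\ge T_0$ we have $\gamma t\ge(\ln T)^{3/2}$, so $e^{-c\gamma t}$ decays faster than any power of $T$.

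Fix $t\in[T_0,T)$ and apply Corollary 1 to a single round of length $t$. The mean of its output is $\mathbb Ex_t^m$ for any number of clients. Letting that number tend to infinity gives $\|\mathbb Ex_t^m\|\le C\gamma^2$. Hence $\|\mathbb E\bar x^m\|\le C\gamma^2$.

With $n=T-T_0$, summing the updates gives
$$\bar x^m=-\frac1n\sum_t\xi_t(0)+\frac{x_{T_0}-y_T}{\gamma n}-\frac1n\sum_t\big(P_t\nabla f(x_t)-x_t\big)-\frac1n\sum_t\big(P_t\xi_t(x_t)-\xi_t(0)\big).$$
In this range, Lemma 2 gives $\|x_t\|_8,\|y_T\|_8\le C\sqrt\gamma$. Since $\gamma/2\le b\le\gamma$, (12) and fact (a) in Lemma 4 give $\|P_t-I\|_2\le C\sqrt\gamma$. By boundedness, $\|P_t-I\|_4\le C\gamma^{1/4}$.

The last three terms therefore have $L^2$ norms $\mathcal O(1/(n\sqrt\gamma))$, $\mathcal O(\gamma^{3/4})$ and $\mathcal O(\sqrt{\gamma/n})$. The third bound uses orthogonality. All three are $o(T^{-1/2})$.

Since $n/T\to1$, the covariance of $\bar x^m$ in the original coordinates is $(A^{-1}\Sigma A^{-1}+o(1))/T$. Averaging divides it by $M$ and leaves the bias unchanged. ∎

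## Appendix D. Proofs of the lower bounds

In all examples $\varepsilon=1/8$ and $x_*=0$. The noise is a uniform random sign $z$ added to the first coordinate of the gradient. The Hessians have spectrum in $[\frac12,\frac32]$ and all higher derivatives are bounded, so Assumptions 1 and 2 hold.

### D.1 An auxiliary estimate

In each example the first coordinate evolves as
$$x^+=(1-\gamma\pi a)x-\gamma\pi z,\qquad\pi\in[1/\Gamma,1/\alpha],\quad a\in[\tfrac12,\tfrac32],$$
where $\pi$ and $a$ are determined before $z$ is drawn. For $\gamma\le\alpha/4$, this step and averaging both preserve $[-2,2]$. On that interval, $1-\cos x\ge x^2/3$.

Given the past, $\mathbb E(x^+)^2\ge(1-3\gamma/\alpha)x^2+\gamma^2/\Gamma^2$. So, conditionally on the start of a round, the iterate $x_{(k)}$ after $k$ local steps satisfies $\mathbb Ex_{(k)}^2\ge c\gamma^2\min\{k,1/\gamma\}$.

Let $\ell=1-\gamma/\alpha$. The indices $k\ge(H-1)/2$ carry at least half of the total weight $\sum_{k<H}\ell^{H-1-k}$, and they satisfy $k\ge H/4$. Hence
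$$\gamma\sum_{k=0}^{H-1}\ell^{H-1-k}\,\mathbb E(1-\cos x_{(k)})\ge c(1-\ell^H)V.\tag{14}$$

For a sufficiently small constant $c\le1$, define $s_0=1$ and $s_{p+1}=\ell^Hs_p+c(1-\ell^H)V$. Then
$$s_R=\ell^T+c(1-\ell^T)V\ge\max\{\ell^T,cV\}=S.$$

### D.2 Proof of Theorem 2

*Diagonal rules.* Write the two coordinates as $(x,v)$. Start at $(0,1)$ and take
$$f(x,v)=\tfrac12(x^2+v^2)-\varepsilon(1-\cos x)\sin v.$$
The first coordinate has the form in D.1, with $a=1-\varepsilon\sin v\,(\sin x)/x$. The second evolves as
$$v^+=(1-\gamma\pi')v+\gamma\pi'\varepsilon(1-\cos x)\cos v,\qquad\pi'\in[1/\Gamma,1/\alpha].$$
It stays in $[0,1]$, and so $v^+\ge\ell v+c\gamma(1-\cos x)$. By (14) and induction, $\mathbb E\hat v_{pH}\ge s_p$. This proves item 1.

*Global rules.* Start at $1$ and take $f(x)=\frac12x^2-\varepsilon(x-\sin x)$, so that $f'(x)=x-\varepsilon(1-\cos x)$. Condition on the start of a round and on the inverse scaling $\pi$ chosen for it. Since $1-\gamma\pi\ge\ell$, (14) gives
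$$\hat x_{(p+1)H}\ge(1-\gamma\pi)^H\hat x_{pH}+c(1-\ell^H)V+n_p,$$
where $n_p$ is $\hat x_{(p+1)H}$ minus its conditional mean.

The clients are conditionally independent, and $x\mapsto x-\gamma\pi f'(x)$ is $(1-\gamma/(2\Gamma))$-Lipschitz. Thus
$$\mathbb En_p^2\le\frac{\gamma^2}{\alpha^2M}\sum_{k<H}\Big(1-\frac\gamma{2\Gamma}\Big)^{2k}\le\frac{CV}M.$$

Let $Z_p=\max\{s_p-\hat x_{pH},0\}$ and $\lambda=1-\gamma/\Gamma$. Since $s_p\ge0$, we have $Z_{p+1}\le|\lambda^HZ_p-n_p|$. Therefore
$$\mathbb EZ_{p+1}^2\le\lambda^{2H}\mathbb EZ_p^2+CV/M.$$
As $Z_0=0$ and $1-\lambda^{2H}\ge c\gamma h$, this gives $\mathbb EZ_R^2\le C\gamma/M$. Item 2 follows from $s_R\le|\hat x_T|+Z_R$.

*All step sizes.* If $\gamma\le1/T$, then $S\ge\ell^T\ge c$, and $\sqrt{\gamma/M}$ is small for large $M$. If $\gamma\ge1/T$, then
$$V\ge\frac\gamma R\ge\frac{\sqrt\gamma}{R\sqrt T}\ge\frac1{TR}.$$
In both cases, a large enough constant in $M\ge CTR^2$ makes the subtracted term at most $S/2$. This proves the last claim. ∎

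### D.3 Proof of Proposition 1

Take $f'(x)=x-\varepsilon(1-\cos x)^2$, $B=f''$, $x_0=0$ and $D_{-1}=1$. Consider one client before averaging. Then $|x_t|\le2$ by D.1, and $\|x_t\|_8\le C\sqrt\gamma$ by Lemma 2.

We have $f'(x)=x-\varepsilon x^4/4+\mathcal O(x^6)$ and $f''(x)=1-\varepsilon x^3+\mathcal O(|x|^5)$. Hence $|P_t-1|\le CN_t^3(x)$ and
$$P_tf'(x_t)=x_t-\frac\varepsilon4x_t^4+\varepsilon x_t\sum_{s\le t}w_{t-s}x_s^3+\mathcal O(N_t^6(x)).\tag{15}$$

Let $u_0=0$ and $u_{t+1}=qu_t-\gamma z_t$. Unrolling as in (5) gives $\|x_t-u_t\|_2\le C\gamma^2$. So, for $s\le t$,
$$\mathbb Ex_tx_s^3=q^{t-s}\,\mathbb Eu_s^4+\mathcal O(\gamma^3)=3q^{t-s}v_s^2+\mathcal O(\gamma^3).$$

Now $v_s\to v_\infty=\gamma/(2-\gamma)$, and $\sum_jw_jq^j=\frac12$ for $\beta=1/(1+\gamma)$. For all large $t$, (15) therefore gives
$$\mathbb Ex_{t+1}=q\,\mathbb Ex_t+3\gamma\varepsilon v_\infty^2\big(\tfrac14-\tfrac12\big)+\mathcal O(\gamma^4).$$
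Consequently, $\mathbb E\hat x_T=-\frac3{16}\varepsilon\gamma^2+\mathcal O(\gamma^3)$ for all sufficiently large $H=T$. ∎
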